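# How Accurate Can a Fixed-*k* Robust t-Test Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller (2020) improves on the t-test by imposing a Pareto form on a tail that holds only a fixed number $k$ of the $n$ observations. This paper determines how close such an assumption can bring the null rejection probability to the nominal level. Let the population have a generalized Pareto tail of probability at most $k/n$, with unknown index $\xi\le\bar\xi<1$, that starts at a given point $\eta\sqrt n$, where $\eta\to0$. Among possibly randomized tests with the local asymptotic power of the t-test, the smallest worst-case absolute error is $\eta^{\beta+o(1)}$ for one-sided tests and $\eta^{2\beta+o(1)}$ for two-sided tests, where $\beta=\pi/(2\arcsin\bar\xi)$. At the finite variance boundary $\bar\xi=1/2$, this gives $\beta=3$ for every $k$. For exact Pareto tails we also characterize all error exponents that are attainable as continuous functions of $\xi$. They obey a conservation law: over $0<\xi\le\bar\xi$, any gain on a test that merely winsorizes the data is offset by a loss at other tail indices. For $k\ge2$, the exponent 3 is also sharp in Müller's parametric limit model, among one-sided tests that disregard the extremes as $\eta\to0$ and retain local power.

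## 1 Introduction

The t-test of a population mean is asymptotically valid under a finite variance, but its null rejection probability can converge slowly. Suppose the right tail is approximately Pareto with index $1/3<\xi<1/2$. The largest observations, relative to the standard deviation of the sum, are then of order $\eta=n^{\xi-1/2}$, and the normal approximation has an error of order $\eta^{1/\xi}$. Müller (2020) shows that the bootstrap does not improve on this order.

His remedy is to treat the $k$ largest observations by extreme value theory and the sum of the others as normal. The resulting parametric model approximates rejection probabilities with an error of nearly $\eta^3$ when $k$ is large. It is central to the approach that $k$ stays fixed. The Pareto form is meant to describe only a tail of probability about $k/n$, so the tail index cannot be estimated consistently.

An accurate model does not by itself yield an accurate test, because the model contains the unknown $\xi$. This paper asks how small the difference between the null rejection probability and the nominal level can be made, by any test, when only this much is assumed about the tail.

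To see the obstacle, write $a=1/\xi$, and suppose that a Pareto tail of probability $k/n$ starts at $\eta\sqrt n$. Under the null hypothesis the remaining observations must offset the mean of the tail, so their sum is shifted by about $k\eta a/(1-a)$ standard deviations. A test with power reacts to this shift. Its rejection probability, continued to complex values of $a$, therefore has a singularity at $a=1$, where the mean ceases to exist. Away from this point and from the imaginary axis, the continuation is bounded, because tests are bounded. An analytic function with both properties cannot be very small on an interval. The attainable accuracy turns out to be governed by the probability that a planar Brownian motion started at 1 reaches the admissible values of $a$ before it reaches the imaginary axis. For $\xi<1/2$, this probability is $1/3$.

There are three results. Theorem 1 gives the minimax error exponent among tests with the local asymptotic power of the t-test. For tail indices up to $1/2$, it is 3 for one-sided tests and 6 for two-sided tests.

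Theorem 2 lets the exponent vary continuously with the index of an exact Pareto tail, and gives a necessary and sufficient condition for attainability. One consequence limits what extreme value modelling can achieve. A one-sided test based on winsorized data attains $\eta^{1/\xi-o(1)}$ without extrapolating the tail at all. The Pareto form allows this rate to be improved for some $\xi\le\bar\xi$, but only by making it worse for others.

Theorem 3 derives corresponding bounds in Müller's parametric model, for tests that disregard the extremes when these are negligible. For one-sided tests and $k\ge2$, the best exponent common to all $0<\xi<1/2$ is again 3.

Three restrictions should be kept in mind. Underrejection counts as error, as is usual for asymptotic refinements, so the results do not preclude conservative tests. The lower bounds concern fixed $k$, and do not apply to procedures that may rely on a Pareto form for a growing number of observations. And the tests that attain the bounds are randomized and serve to establish sharpness. We make no claim about their small sample performance.

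Section 2 reviews related work and the required background. Section 3 states the results, Section 4 constructs the tests, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 Relationship to Literature

By Bahadur and Savage (1956), informative inference about a mean requires some restriction on the tails. Romano and Wolf (2000) and Zhu and Duchi (2026) use support restrictions to obtain procedures that are valid in finite samples and asymptotically efficient. Hammouda, Minsker and Ndaoud (2026) give lower bounds on the length of confidence intervals under heavy tails. These papers do not study the smallest possible absolute error in the level.

That error is the subject of Hall and Jing (1995), who obtain uniform coverage bounds under three or more moments, and of Hall and Wang (2004), who find the exact convergence rate of the t-statistic. Fixed-$k$ asymptotics are due to Müller and Wang (2017), and Müller (2019, 2020) applies them to sums and to the t-test. The 2020 paper is the closest precursor. We are not aware of an earlier lower bound on the error of general tests under a fixed-$k$ tail assumption, or of a test that attains the rates found here.

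The analytic tools are classical. Harmonic measure governs the stability of analytic continuation (see Trefethen (2020)), and related arguments yield minimax bounds in Polyanskiy, Suresh and Wu (2017). Brown and Grabovsky (2024) obtain the exponent $(2/\pi)\arcsin(1/x_0)$ for extrapolating completely monotone functions. Their slit half-plane is conformally equivalent to ours, which is why the same arcsine appears. Our conservation law is analogous to the "waterbed" integrals of control theory (Freudenberg and Looze (1985)). The constructions use rational functions with zeros placed according to an equilibrium measure, as in Saff and Totik (1997), and the complex products of McLeish (1974).

### 2.2 The Fixed-*k* Model

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $Z\sim\mathcal N(0,1)$ be independent of them. Set $\mathbf X=(\Gamma_1^{-\xi},\ldots,\Gamma_k^{-\xi})$. The model in Section 3.2 of Müller (2020) is

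$$
\mathbf Y=\eta\mathbf X,\qquad Y_0=Z+\mu-\Delta,\qquad \Delta=\frac{\eta\,\Gamma_k^{1-\xi}}{1-\xi}. \tag{1}
$$

Here $\mathbf Y$ represents the $k$ largest observations after normalization, and $Y_0$ the t-statistic of the others. The null hypothesis is $\mu=0$.

Müller's Theorem 2 compares rejection probabilities in (1) with those in an i.i.d. sample, where $\eta\asymp n^{\xi-1/2}$. Under conditions on the population and the test, and for $(1+k)/(1+3k)<\xi<1/2$, the difference is

$$
O\big(\eta^{3(1+k)/(1+k+2\xi)-\epsilon}\big)\quad\text{for every }\epsilon>0. \tag{2}
$$

### 2.3 Harmonic Measure

Let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$. Start a planar Brownian motion at 1, and kill it when it reaches the imaginary axis. For a closed set $K\subset\mathbb R$ contained in $(1,\infty)$, let $\omega_K(E)$ be the probability that the motion hits $K$, and first does so at a point of $E$.

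Take $A=[1/\bar\xi,\infty)$ with $0<\bar\xi<1$. The map $s\mapsto(s^{-2}-\bar\xi^2)^{1/2}$ sends $\mathbb H\setminus A$ conformally onto $\mathbb H$. It takes 1 to $(1-\bar\xi^2)^{1/2}$, and the two sides of the point $1/\xi\in A$ to $\pm\mathrm i(\bar\xi^2-\xi^2)^{1/2}$. The exit distribution of a half-plane is Cauchy, so under $\omega_A$ the variable $\xi=1/a$ has density

$$
w_{\bar\xi}(\xi)=\frac2\pi\,\frac{\xi\sqrt{1-\bar\xi^2}}{(1-\xi^2)\sqrt{\bar\xi^2-\xi^2}},\qquad 0<\xi<\bar\xi.
$$

The substitution $\xi=\bar\xi\sin x$ gives

$$
\omega_A(A)=\frac2\pi\arcsin\bar\xi=:\frac1\beta,\qquad \int a\,\omega_A(da)=1. \tag{3}
$$

For a bounded interval $A=[a_1,a_2]$, let $\mathcal E(s)=\int_0^s[(a_1^2-x^2)(a_2^2-x^2)]^{-1/2}dx$. This function maps the first quadrant onto a rectangle, with the imaginary axis and $A$ going to the two vertical sides. Reflection in the real axis yields

$$
\omega_A(A)=\mathcal E(1)/\mathcal E(a_1). \tag{4}
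$$

## 3 New Theoretical Results

### 3.1 Minimax Error in Rejection Probability

We observe $W_1,\ldots,W_n$, i.i.d. from $F$, and test $H_0:\mathbb E_F[W]=0$ at nominal level $\alpha\in(0,1)$. Fix $k\ge1$ and $\bar\xi\in(0,1)$. Let $t_n\ge2$ be a given sequence with $\eta_n=t_n/\sqrt n\to0$.

**Condition 1.** $F=(1-p)G+pH$, where $0\le p\le k/n$, $G$ is any distribution on $[-t_n,t_n]$ with variance $v_G\in[1/2,2]$, and

$$
H((w,\infty))=\big(1+\xi(w-t_n)/\sigma\big)_+^{-1/\xi},\qquad w\ge t_n,
$$

for some $\xi\le\bar\xi$ and $0<\sigma\le t_n$. The case $\xi=0$ is the exponential limit.

Let $\mathcal F_n$ be the class of these distributions. For $a\ge1/\bar\xi$, let $\mathcal F_n(a)$ be the subclass with the exact Pareto tail $H_a((w,\infty))=(w/t_n)^{-a}$. A leading choice of $t_n$ is the $1-k/n$ quantile of a reference population with tail index $\xi_0<1/2$, so that $\eta_n\asymp n^{\xi_0-1/2}$ as in Section 2.2.

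A test $\varphi_n$ is a measurable function of the sample with values in $[0,1]$. Let $d=1$ refer to the one-sided problem and $d=2$ to the two-sided problem. With $z_q$ the standard normal quantile, put

$$
h_1(z)=\mathbf 1[z>z_{1-\alpha}],\qquad h_2(z)=\mathbf 1[|z|>z_{1-\alpha/2}],\qquad P_h(\mu)=\mathbb E[h(Z+\mu)].
$$

Let $\mu_n(F)=\sqrt{n/v_G}\,\mathbb E_F[W]$. Call a sequence of tests *efficient* if $\mathbb E_{F_n}[\varphi_n]\to P_{h_d}(\mu)$ whenever $F_n\in\mathcal F_n$ and $\mu_n(F_n)\to\mu\in\mathbb R$. The t-test is efficient, since the draws from $G$ satisfy the Lindeberg condition and the draws from $H$ sum to $O_p(t_n)$. Define

$$
e_n=\sup\big\{|\mathbb E_F[\varphi_n]-\alpha|:F\in\mathcal F_n,\ \mathbb E_F[W]=0\big\},
$$

and define $e_n(a)$ in the same way with $\mathcal F_n(a)$ in place of $\mathcal F_n$.

**Theorem 1.** *Let $d\in\{1,2\}$ and $\beta=\pi/(2\arcsin\bar\xi)$.*

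*(a) For every efficient test and every $\epsilon>0$, $e_n\ge\eta_n^{d\beta+\epsilon}$ for all large $n$.*

*(b) There is an efficient test with $e_n\le\eta_n^{d\beta-o(1)}$.*

With $\bar\xi=1/2$ and $\eta_n\asymp n^{\xi_0-1/2}$, the optimal one-sided error is $n^{-3(1/2-\xi_0)+o(1)}$. The exponent 3 is also the limit of the exponent in (2) as $k\to\infty$. The two measure different things: (2) bounds the error of one approximation, while Theorem 1 bounds the error of every efficient test.

The lower bound is not caused by the freedom in $G$. Its proof uses a null family whose only parameter is $a$. Nor does it need full efficiency. It suffices that the limiting power is a function of $\mu$ alone, with nonzero $d$th derivative at zero. The proof does not cover tests whose limiting power varies with $\xi$, and its constants deteriorate as $k$ grows.

### 3.2 Rates That Depend on the Tail Index

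One might hope to match the minimax rate at the heaviest tails and do better at lighter ones. Let $A\subset[1/\bar\xi,\infty)$ be a closed interval of positive length, possibly unbounded. A *profile* is a continuous function $\rho:A\to[0,\infty)$. A test *attains* $\rho$ if $e_n(a)=O(\eta_n^{\rho(a)-\epsilon})$ for every $a\in A$ and $\epsilon>0$. No uniformity in $a$ is required. Define

$$
\mathcal V(\rho)=\sup\Big\{\int\rho\,d\omega_K:\ K\subset A\text{ closed}\Big\}.
$$

**Theorem 2.** *Let $d\in\{1,2\}$. A profile $\rho$ is attained by some efficient test if and only if $\mathcal V(\rho)\le d$.*

Since $\omega_K(K)\le\omega_A(A)$, the largest attainable constant profile is $d/\omega_A(A)$. The profile $\rho(a)=da$ is attainable as well, because the real part of the stopped Brownian motion is a nonnegative martingale that starts at 1. Section 4 shows that winsorizing suffices for this second profile. Table 1 compares the two, using (3) and (4).

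**Table 1: Worst-Case One-Sided Exponents for Exact Pareto Tails**

| Range of $\xi$ | $(0,1/2]$ | $(0,0.4]$ | $(0,1/3]$ | $[1/3,1/2]$ |
|---|---|---|---|---|
| Winsorizing | 2 | 2.5 | 3 | 2 |
| Optimal | 3 | 3.82 | 4.62 | 3.39 |

*Notes:* Two-sided exponents are twice as large.

The functional $\mathcal V$ is convex, so Theorem 2 and (3) imply the following.

**Corollary 1.** *Let $A=[1/\bar\xi,\infty)$. Every profile attained by an efficient test satisfies*

$$
\int_0^{\bar\xi}\Big(\rho(1/\xi)-\frac d\xi\Big)\,w_{\bar\xi}(\xi)\,d\xi\le0. \tag{5}
$$

*For each $\lambda\in[0,1]$, the profile $\rho_\lambda(a)=d(\lambda a+(1-\lambda)\beta)$ is attained by an efficient test and satisfies (5) with equality. An attainable profile that exceeds $\rho_\lambda$ somewhere is therefore below it somewhere else.*

Inequality (5) is the conservation law. Averaged with the weight $w_{\bar\xi}$, the gain in the exponent from modelling the tail is at best zero. For $\bar\xi=1/2$, the weight has mass $0.259$ on $(1/3,1/2)$ and mass $0.075$ on $(0,1/3)$. A gain of $0.1$ throughout the first range thus costs about $0.35$ on average in the second.

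### 3.3 Bounds in the Parametric Model

Now consider a single test $\varphi:\mathbb R^{k+1}\to[0,1]$ in model (1), which depends on neither $\eta$ nor $\xi$. It *attains* $\rho$ if, under $\mu=0$ and $\xi=1/a$,

$$
\mathbb E[\varphi(\mathbf Y,Y_0)]-\alpha=O(\eta^{\rho(a)-\epsilon})\quad\text{as }\eta\to0
$$

for every $a\in A$ and $\epsilon>0$.

Following Elliott, Müller and Watson (2015), Müller (2020) designs his tests to revert to a standard test when the extremes are negligible. Accordingly, say that $\varphi$ *switches to* $h:\mathbb R\to[0,1]$ if $\varphi(\eta\mathbf X,Z)\to h(Z)$ in probability as $\eta\to0$. This property does not depend on $\xi$, since the laws of $\mathbf X$ for different $\xi>0$ are mutually absolutely continuous.

**Theorem 3.** *(a) Let $d\in\{1,2\}$. Suppose $\varphi$ attains $\rho$ and switches to some $h$ with $P_h^{(d)}(0)\ne0$. Then the profile $\tilde\rho(a)=\min(\rho(a),ka)$ satisfies $\mathcal V(\tilde\rho)\le d$.*

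*(b) Suppose $k\ge2$, $\rho(a)\le2a$ on $A$, and $\mathcal V(\rho)\le1$. For every $\varepsilon>0$, there is a test that attains $\rho$ and switches to some $h$ with $\mathbb E|h(Z)-h_1(Z)|\le\varepsilon$.*

Take $A=[2,\infty)$ and $k\ge2$. Among switching tests with $P_h'(0)\ne0$, the best exponent common to all tail indices is then exactly 3. Single points have harmonic measure zero, so it makes no difference whether $\xi=1/2$ is included. Sharpening (2) beyond $\eta^3$ would thus leave an error of order $\eta^{3+o(1)}$ that belongs to the model itself.

For $k\ge3$, part (a) also bounds the common exponent by 6 for tests that switch to $h_2$. We do not show that 6 is attained in model (1).

## 4 Construction of Rate-Optimal Tests

The tests first replace the data by bounded variables with nearly the same mean, and then test that mean.

### 4.1 Transforming the Tail

Given $b_1,\ldots,b_m>1$, define

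$$
B(s)=\prod_{j=1}^m\frac{b_j-s}{b_j+s},\qquad Q(s)=\frac{2B(s)}{(1+s)B(1)}.
$$

The rational function $Q$ vanishes at infinity and has its poles in the left half-plane. It is therefore the Laplace transform of a real, exponentially decaying function $q$ on $[0,\infty)$. Let

$$
g(y)=y\int_{\log y}^\infty e^{-x}q(x)\,dx,\qquad y\ge1.
$$

Since $|B|=1$ on the imaginary axis, Plancherel's theorem gives $\int q^2=2/B(1)^2$. Since $Q(1)=1$, we have $y-g(y)=y\int_0^{\log y}e^{-x}q(x)\,dx$. The Cauchy–Schwarz inequality and Fubini's theorem then yield, for $a>1$,

$$
|g|\le\frac1{B(1)},\qquad \int_1^\infty(y-g(y))\,y^{-a-1}dy=\frac{Q(a)}{a-1}=\frac{2B(a)}{(a^2-1)B(1)}. \tag{6}
$$

Thus $g$ is bounded, yet it preserves the mean of a Pareto variable exactly when $a\in\{b_1,\ldots,b_m\}$. Each such value multiplies the bound on $g$ by $(b_j+1)/(b_j-1)$. Lemma 2 chooses the $b_j$ to balance these two effects.

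### 4.2 Testing the Mean of the Transformed Data

Call $h$ *smooth* if it is a real trigonometric polynomial $h(z)=\sum_lc_le^{\mathrm i\theta_lz}$ with $0<\min h\le\max h<1$ and $P_h(0)=\alpha$, and if it is even when $d=2$.

Smooth functions can make $\mathbb E|h(Z)-h_d(Z)|$ arbitrarily small. To see this, extend $h_d$ periodically from a long symmetric interval, and take a Fejér mean $h^0$ of high order, so that $0\le h^0\le1$. Set $h=\alpha+(1-\delta)(h^0-P_{h^0}(0))$ for a small $\delta>0$. This function is smooth once $P_{h^0}(0)$ is close enough to $\alpha$.

Let $U_j=\gamma_n(W_j)$ be the transformed data. Fix $\varepsilon\in(0,1)$, set $N=\lfloor(1-\varepsilon)n\rfloor$, and define

$$
\hat v=\max\Big(\frac14,\ \frac1{n-N}\sum_{j>N}U_j^2\Big),\qquad x_j=\frac{U_j}{\sqrt{N\hat v}},
$$

$$
\psi_n=\sum_lc_le^{-\theta_l^2/2}\prod_{j=1}^N(1+\mathrm i\theta_lx_j). \tag{7}
$$

The statistic $\psi_n$ is real, and its expectation is exactly $\alpha$ when $\mathbb E[U_j]=0$. The test is $\psi_n$ truncated to $[0,1]$. Lemma 3 shows that the truncation is negligible. The error of the test is then essentially the $d$th power of the bias $\sqrt n\,\mathbb E[U_j]$.

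For example, let $L_n=\log(1/\eta_n)$, and winsorize by setting $\gamma_n(w)=\min(w,\sqrt n/L_n)$. Under the null hypothesis, the bias in $\mathcal F_n(a)$ is $O(\eta_n^aL_n^{a-1})$, which gives the profile $da$. This calculation needs only an upper bound on the tail.

## 5 Conclusion

When the Pareto form is assumed only for a fixed expected number of observations, efficient tests of the mean face a polynomial limit on their accuracy. The exponent depends on the range of tail indices and not on $k$. If arbitrarily light Pareto tails are allowed, the role of extreme value modelling is to redistribute accuracy: it can raise the worst-case one-sided exponent from 2 to 3, at the expense of the lighter tails.

Two questions remain open. One is whether the two-sided bound is attained in model (1). The other is whether the optimal rates can be attained by tests that are nonrandomized or monotone in the data.

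## A Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $\eta$ and may change from line to line. Let $L_n=\log(1/\eta_n)$ and $S_\vartheta=\{s\ne0:|\arg s|\le\vartheta\}$.

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $\eta_n\to0$ and $J\ge d$, and let $f_{n0},\ldots,f_{nJ}$ be analytic on $\mathbb H$. Suppose that*

*(i) for each $\vartheta<\pi/2$, the functions $\eta_n^jf_{nj}$ are bounded on $S_\vartheta$, uniformly in $n$;*

*(ii) the $f_{nj}$ are bounded on some disc around 1, uniformly in $n$;*

*(iii) $\liminf_n|f_{nd}(1)|>0$.*

*Let*

$$
R_n(a)=\sum_{j=0}^Jf_{nj}(a)\Big(\frac{\eta_na}{1-a}\Big)^j.
$$

*If $\rho$ is a profile and $R_n(a)=O(\eta_n^{\rho(a)-\epsilon})$ for every $a\in A$ and $\epsilon>0$, then $\mathcal V(\rho)\le d$.*

**Proof.** Fix a closed $K\subset A$ and $\vartheta\in(0,\pi/2)$. Choose $r_0$ such that the disc $|s-1|\le r_0$ lies inside $S_\vartheta$, misses $K$ and satisfies (ii). Let $0<r<r_0$. In the next integral, the terms with $j<d$ vanish and those with $j>d$ are controlled by (ii):

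$$
\frac1{2\pi\mathrm i}\oint_{|s-1|=r}R_n(s)(s-1)^{d-1}ds=(-\eta_n)^df_{nd}(1)+O(\eta_n^{d+1}).
$$

By (iii), for large $n$ there is a point $s_n$ with $|s_n-1|=r$ and $|R_n(s_n)|\ge c\eta_n^d$.

The function $\Psi_n(s)=((s-1)/(s+1))^JR_n(s)$ is analytic on $\mathbb H$. Both $|s|$ and $|s-1|$ are at most $|s+1|$ there. Hence (i) gives $|\Psi_n|\le C$ on $S_\vartheta$. Also $|\Psi_n|\le|R_n|$ on $K$, and $|\Psi_n(s_n)|\ge c\eta_n^d$. It follows that

$$
u_n=L_n^{-1}\log(C/|\Psi_n|)
$$

is superharmonic on $\mathbb H$ and nonnegative on $S_\vartheta$. It satisfies $u_n(s_n)\le d+o(1)$, and $\liminf_nu_n\ge\rho$ on $K$.

Let $\omega_s^\vartheta$ be the hitting distribution on $K$ of Brownian motion started at $s$ and killed on the boundary of $S_\vartheta$. Apply optional stopping to the bounded continuous function $\min(u_n,T)$, and let $T\to\infty$. Together with Harnack's inequality in the disc of radius $r_0$, this gives

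$$
u_n(s_n)\ge\int u_n\,d\omega^\vartheta_{s_n}\ge\frac{r_0-r}{r_0+r}\int u_n\,d\omega_1^\vartheta.
$$

Fatou's lemma, followed by $r\to0$, yields $\int\rho\,d\omega_1^\vartheta\le d$. A path that hits $K$ before the imaginary axis stays in some sector until then, so $\omega_1^\vartheta\uparrow\omega_K$ as $\vartheta\uparrow\pi/2$. ∎

**Lemma 2.** *Let $\rho$ be a profile with $\mathcal V(\rho)\le1$. There are continuous functions $g_M:[1,\infty)\to[-M,M]$, $M\ge2$, that depend on $M$ only through $\lfloor M\rfloor$, such that*

$$
I_M(a):=\int_1^\infty(y-g_M(y))\,y^{-a-1}dy
$$

*satisfies $|I_M(a)|\le M^{1-\rho(a)+o(1)}$ as $M\to\infty$, uniformly on compact subsets of $A$.*

**Proof.** It suffices to consider integer $M$ and $A=[a_1,a_2]$. For unbounded $A$, one then lets $a_2\to\infty$ slowly enough with $M$. Define the kernel $\kappa(s,b)=\log|(s+b)/(s-b)|$.

*Step 1: a potential that dominates $\rho$.* Minimize

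$$
\iint\kappa\,d\nu\,d\nu-2\int\rho\,d\nu
$$

over finite nonnegative measures $\nu$ on $A$. On $A\times A$, the kernel is lower semicontinuous and bounded below by a positive constant. Minimizing sequences thus have bounded mass, and weak compactness gives a minimizer $\nu$ of finite energy. Let $K$ be its support, and put $u(s)=\int\kappa(s,b)\,\nu(db)$.

Perturbing $\nu$ to $(1+\epsilon f)\nu$ for bounded $f$ shows that $u=\rho$ holds $\nu$-almost everywhere. By lower semicontinuity, $u\le\rho$ on $K$.

Adding to $\nu$ a small multiple of Lebesgue measure on a subinterval of $A$ shows that $u-\rho$ has a nonnegative average over each subinterval. Let the subinterval shrink to one of its endpoints $a$, where $u(a)<\infty$. The averages of $\kappa(\cdot,b)$ converge to $\kappa(a,b)$. They are at most $\kappa(a,b)+C$, because $\sup_{t\in\mathbb R}\int_0^1-\log|1+tx|\,dx<\infty$. Dominated convergence gives $u(a)\ge\rho(a)$. Therefore $u\ge\rho$ on $A$ and $u=\rho$ on $K$.

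The continuity principle (Ransford (1995), Theorem 3.1.3) states that the logarithmic potential of a finite, compactly supported measure is continuous on $\mathbb C$ if its restriction to the support is continuous. So $u$ is continuous on the closed half-plane. It is harmonic off $K$, and it vanishes on the imaginary axis and at infinity. Optional stopping gives

$$
u(1)=\int\rho\,d\omega_K\le1.
$$

*Step 2: discretization.* For $1\le j\le\nu(A)\log M$, let $b_j=\min\{b:\nu([a_1,b])\ge j/\log M\}$. Let $\nu_M$ put mass $1/\log M$ on each $b_j$, and let $u_M(s)=\int\kappa(s,b)\,\nu_M(db)$. The distribution function of $\nu_M$ lies below that of $\nu$, by at most $1/\log M$.

Since $\kappa(1,b)$ is positive and decreasing in $b>1$, we get $u_M(1)\le u(1)\le1$. Moreover, $\nu_M\to\nu$ weakly, and $\min(\kappa,T)$ is continuous on $A\times A$ for each $T$. Hence $\liminf u_M(a_M)\ge u(a)\ge\rho(a)$ whenever $a_M\to a$ in $A$. By compactness, $u_M\ge\rho-o(1)$ uniformly on $A$.

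Let $g_M$ be the function of Section 4.1 for these $b_j$. Since $|B|=M^{-u_M}$, both claims follow from (6). ∎

**Lemma 3.** *Let $\gamma_n:[-t_n,\infty)\to\mathbb R$ be measurable. Suppose that for large $n$, $\gamma_n(w)=w$ on $[-t_n,t_n]$ and $|\gamma_n|\le\sqrt n/L_n$. Put $b_n(F)=\sqrt n\,\mathbb E_F[\gamma_n(W)]$. There are an efficient test $\varphi_n$ and a sequence $J_n\to\infty$ such that, for all large $n$ and all $F\in\mathcal F_n$ with mean zero,*

$$
|\mathbb E_F[\varphi_n]-\alpha|\le L_n|b_n(F)|^d+\eta_n^{J_n}.
$$

**Proof.** Fix $\varepsilon\in(0,1)$, and choose a smooth $h$ with $|P_h-P_{h_d}|\le\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$. Let $\varphi_n^\varepsilon$ be (7) truncated to $[0,1]$. All bounds below are uniform over $F\in\mathcal F_n$ with $|\mu_n(F)|\le1/\varepsilon$.

The mean of $H$ is at most $Ct_n$, and $p\le k/n$. Therefore $b_n(F)=\sqrt n\,\mathbb E_F[W]+o(1)$, the mean of $G$ is $O(n^{-1/2})$, and $v:=\mathbb E_F[U_j^2]=v_G+o(1)$.

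Let $V_n=\sum_{j\le N}x_j^2$. We have $U_j^2\le n/L_n^2$ and $\operatorname{Var}[U_j^2]\le vn/L_n^2$. Bernstein's inequality, applied to each of the two subsamples, gives for any fixed $\delta>0$

$$
\mathbb P(|\hat v-v|>\delta)+\mathbb P(|V_n-1|>\delta)\le Ce^{-cL_n^2}. \tag{8}
$$

Since $|x_j|\le C/L_n$, an expansion of the logarithm gives

$$
e^{-\theta^2/2}\prod_{j\le N}(1+\mathrm i\theta x_j)=\exp\Big(\mathrm i\theta\sum_{j\le N}x_j+\tfrac12\theta^2(V_n-1)+O(V_n/L_n)\Big).
$$

On the event $|V_n-1|\le\delta\le1$, we thus have $|\psi_n-h(\sum x_j)|\le C(\delta+1/L_n)$. For $\delta$ small and $n$ large, $\psi_n$ lies in $[0,1]$ on this event.

Furthermore, the conditional expectation of $\prod_{j\le N}|1+\mathrm i\theta x_j|^2$ given $\hat v$ is at most $e^{4\theta^2v}$, so $\mathbb E[\psi_n^2]\le C$. By the Cauchy–Schwarz inequality and (8),

$$
\mathbb E_F|\varphi_n^\varepsilon-\psi_n|\le Ce^{-cL_n^2}. \tag{9}
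$$

This is smaller than every power of $\eta_n$.

Put $\hat b=b_n(F)\sqrt{N/(n\hat v)}$, so that $|\hat b|\le2|b_n(F)|\le C$. Conditioning on $\hat v$ gives

$$
\mathbb E_F[\psi_n]=\mathbb E\Big[\sum_lc_le^{-\theta_l^2/2}(1+\mathrm i\theta_l\hat b/N)^N\Big]. \tag{10}
$$

The sum equals $\alpha+P_h'(0)\hat b+O(\hat b^2)$, and $P_h'(0)=0$ when $d=2$. Hence

$$
|\mathbb E_F[\varphi_n^\varepsilon]-\alpha|\le C|b_n(F)|^d+Ce^{-cL_n^2}.
$$

The sum in (10) also equals $P_h(\hat b)+o(1)$. By (8), $\hat b-\sqrt{1-\varepsilon}\,\mu_n(F)\to0$ in probability. With (9), this shows that for large $n$

$$
\big|\mathbb E_F[\varphi_n^\varepsilon]-P_{h_d}\big(\sqrt{1-\varepsilon}\,\mu_n(F)\big)\big|\le2\varepsilon. \tag{11}
$$

For each $\varepsilon=1/m$, $m\ge2$, there is thus an $n_m$ beyond which (11) holds and the null error is at most $L_n|b_n(F)|^d+\eta_n^m$. Take the $n_m$ increasing, and use $\varphi_n^{1/m}$ for $n_m\le n<n_{m+1}$. ∎

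### A.2 Proof of Theorem 2

*Necessity.* Let $p=k/n$. Let $G_z$ have density $(1+zw/\sqrt n)/(2\sqrt3)$ on $[-\sqrt3,\sqrt3]$, and let $H_a$ have density $at_n^aw^{-a-1}$ on $(t_n,\infty)$. For $(z,a)\in\mathbb C\times\mathbb H$, define

$$
F_{z,a}=(1-p)G_z+pH_a,\qquad \Pi_n(z,a)=\int\varphi_n\,dF_{z,a}^{\otimes n}.
$$

By the Cauchy–Schwarz inequality, the complex measure $G_z$ has total variation at most $(1+|z|^2/n)^{1/2}$. The total variation of $H_a$ is $|a|/\operatorname{Re}a$. So $\Pi_n$ is analytic and

$$
|\Pi_n(z,a)|\le\exp\big(|z|^2/2+k|a|/\operatorname{Re}a\big). \tag{12}
$$

For fixed real $z$ and $a\in A$, we have $F_{z,a}\in\mathcal F_n(a)$ for large $n$, and $\mu_n(F_{z,a})\to z$. Efficiency gives $\Pi_n(z,a)\to P_{h_d}(z)$. By (12), Montel's theorem and the identity theorem in each variable, this convergence holds locally uniformly on $\mathbb C\times\mathbb H$. In particular,

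$$
\partial_z^d\Pi_n(0,1)\to P_{h_d}^{(d)}(0)>0. \tag{13}
$$

Let $k_n=k/(1-p)$. The distribution $F_{z,a}$ has mean zero when $z$ equals $z_n(a)=k_n\eta_na/(1-a)$. Fix $J\ge d$, and set

$$
f_{nj}(a)=\frac{k_n^j}{j!}\,\partial_z^j(\Pi_n-\alpha)(0,a).
$$

Conditions (i) and (ii) of Lemma 1 follow from (12) and Cauchy's estimates, and (iii) follows from (13). The same estimates give, for each $a\in A$,

$$
|R_n(a)|\le|\Pi_n(z_n(a),a)-\alpha|+O(\eta_n^{J+1})\le e_n(a)+O(\eta_n^{J+1}).
$$

Lemma 1 yields $\mathcal V(\min(\rho,J+1))\le d$. Let $J\to\infty$, and use monotone convergence for each $K$. The argument applies unchanged along any subsequence of sample sizes.

*Sufficiency.* Apply Lemma 2 to $\rho/d$ with $M=1/(\eta_nL_n)$. Set $\gamma_n(w)=w$ for $w\le t_n$, and $\gamma_n(w)=t_ng_M(w/t_n)$ otherwise. Then $|\gamma_n|\le\sqrt n/L_n$. For $F\in\mathcal F_n(a)$ with mean zero,

$$
|b_n(F)|=\sqrt n\,p\,t_n\,a\,|I_M(a)|\le ka\,\eta_n|I_M(a)|\le\eta_n^{\rho(a)/d-o(1)}.
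$$

Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 1

Let $A=[1/\bar\xi,\infty)$.

(a) If the claim fails, the constant profile $d\beta+\epsilon$ is attained along a subsequence. By (3), this contradicts the necessity part of Theorem 2.

(b) Apply Lemma 2 to the constant profile $\beta$. Fix $\lambda\in(0,1)$, and put

$$
\tau=t_n\eta_n^{-\lambda},\qquad M=\eta_n^{\lambda-1}/L_n,\qquad a^*=\beta/\lambda.
$$

Then $\tau M=\sqrt n/L_n$. Let $\gamma_n(w)=w$ for $w\le\tau$, and $\gamma_n(w)=\tau g_M(w/\tau)$ otherwise. For $F\in\mathcal F_n$ with mean zero,

$$
|b_n(F)|\le kn^{-1/2}|D|,\qquad D=\int_{w>\tau}(w-\gamma_n(w))\,dH(w).
$$

Suppose first that $\xi<1/a^*$. The generalized Pareto survival function is nondecreasing in $\xi$ and in $\sigma$, so $H((w,\infty))\le(a^*t_n/w)^{a^*}$. Hence $|D|\le C\tau M\eta_n^{\lambda a^*}=C\tau M\eta_n^\beta$.

Otherwise, $a=1/\xi$ lies in $[1/\bar\xi,a^*]$, and $H$ has density $a(a\sigma)^a(w+a\sigma-t_n)^{-a-1}$. Put $r=(a\sigma-t_n)/\tau$. Both $|r|$ and $a\sigma/\tau$ are at most $a^*\eta_n^\lambda$. For large $n$, the binomial series gives

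$$
D=\tau a\Big(\frac{a\sigma}\tau\Big)^a\sum_{j\ge0}\binom{-a-1}{j}r^jI_M(a+j).
$$

By Lemma 2, the terms with $j\le a^*$ total at most $M^{1-\beta+o(1)}$ in absolute value, uniformly in $a$. Since $|I_M|\le CM$ on $A$, the remaining terms total at most $CM\eta_n^\beta$.

In both cases,

$$
|b_n(F)|\le C\big(M^{-\beta+o(1)}+\eta_n^\beta\big)\le\eta_n^{(1-\lambda)\beta-o(1)},
$$

uniformly in $F$. Let $\lambda\to0$ slowly enough with $n$, and apply Lemma 3. ∎

### A.4 Proof of Theorem 3

(a) For complex $a$, the density of $\mathbf X$ need not be integrable. We restore integrability by averaging over the scale.

Let $R(\eta,a)=\mathbb E[\varphi(\mathbf Y,Y_0)]-\alpha$ under $\mu=0$. Let $\ell$ be an independent standard exponential variable, and put $\bar R(\eta,a)=\mathbb E[R(\eta\ell^{1/a},a)]$. Since $|R|\le1$, a bound $R=O(\eta^r)$ with $r\ge0$ extends to all $\eta>0$. Hence $\bar R(\eta,a)=O(\eta^{\rho(a)-\epsilon})$.

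In the averaged model, write $\mathbf Y=\eta x\mathbf u$, where $x=(\ell/\Gamma_k)^{1/a}$ and $u_j=(\Gamma_k/\Gamma_j)^{1/a}$. Let $S=\ell+\Gamma_k$. Then $x$, $\mathbf u$ and $S$ are independent, with the following laws:

- $x$ has density $kax^{a-1}(1+x^a)^{-k-1}$ on $(0,\infty)$;
- $u_1,\ldots,u_{k-1}$ are the ordered values of i.i.d. draws from the density $au^{-a-1}$ on $(1,\infty)$, and $u_k=1$;
- $S$ is gamma distributed with shape $k+1$.

Since $\Gamma_k=S/(1+x^a)$, the shift in (1) is

$$
-\Delta=\frac{\eta a}{1-a}D_a,\qquad D_a=\frac{Sx}{1+x^a}.
$$

For real $a\ge1$, we have $0\le D_a\le S$.

Each derivative of $z\mapsto\mathbb E[\varphi(\mathbf y,Z+z)]-\alpha$ is bounded uniformly in $\mathbf y$ and real $z$. Let $m_j(\mathbf y)$ be the $j$th Taylor coefficient at zero. Take any $\eta_n\to0$ and $J\ge d$, and define

$$
f_{nj}(a)=\mathbb E_a\big[m_j(\eta_nx\mathbf u)\,D_a^j\,\mathbf 1[x\le1/\eta_n]\big].
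$$

Since $\mathbb P_a(x>1/\eta_n)\le\eta_n^{ka}$, Taylor's theorem gives, for each $a\in A$,

$$
\bar R(\eta_n,a)=R_n(a)+O(\eta_n^{J+1}+\eta_n^{ka}). \tag{14}
$$

It remains to verify the conditions of Lemma 1. We first claim that

$$
|1+x^a|\ge c\,(1+x^{\operatorname{Re}a})\qquad\text{for all }x>0\text{ and }a\in S_\vartheta.
$$

Put $\zeta=a\log x$. If $|\operatorname{Im}\zeta|\le\pi/2$, then $|1+e^\zeta|\ge\max(1,|e^\zeta|)$. Otherwise $|\operatorname{Re}\zeta|\ge\pi/(2\tan\vartheta)$, and the claim follows from $|1+e^\zeta|\ge\big|1-|e^\zeta|\big|$.

On $S_\vartheta$, the modulus of the joint density of $(x,\mathbf u)$ at $a$ is therefore at most $C$ times the density at $\operatorname{Re}a$. Likewise $|D_a|\le CD_{\operatorname{Re}a}\le CSx$. So $f_{nj}$ extends analytically to $\mathbb H$, and the restriction $x\le1/\eta_n$ gives (i).

For real $b$ near 1, the integrand of $\mathbb E_b[D_b^j]$ decays like $x^{j(1-b)-kb-1}$. This expectation is thus bounded in a neighborhood of 1 for all $j\le J$, which gives (ii).

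Finally, $d!\,m_d(\mathbf y)$ is the expectation of $\varphi(\mathbf y,Z)$ times the $d$th Hermite polynomial of $Z$. The law of $x\mathbf u$ at $a=1$ is absolutely continuous with respect to that of $\mathbf X$. Switching and dominated convergence therefore imply

$$
f_{nd}(1)\to P_h^{(d)}(0)\,\mathbb E_1[D_1^d]/d!\ne0,
$$

which is (iii). By Lemma 1 and (14), $\mathcal V(\min(\tilde\rho,J+1))\le d$. Let $J\to\infty$.

(b) Choose a smooth $h$ with $\mathbb E|h(Z)-h_1(Z)|\le\varepsilon$, and define the real function

$$
\psi(\mathbf y,y_0)=\sum_lc_le^{\mathrm i\theta_ly_0}\prod_{j=1}^k(1+\mathrm i\theta_ly_j).
$$

The density of $(\Gamma_1,\ldots,\Gamma_k)$ is $e^{-s_k}$ on $0<s_1<\cdots<s_k$. Put $T(s)=s+\mathrm i\theta\eta s^{1-\xi}/(1-\xi)$. Integrating out $s_1,\ldots,s_{k-1}$ gives

$$
\mathbb E\Big[e^{-\mathrm i\theta\Delta}\prod_{j=1}^k(1+\mathrm i\theta Y_j)\Big]=\int_0^\infty\frac{T(s)^{k-1}}{(k-1)!}\,e^{-T(s)}\,T'(s)\,ds=1,
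$$

because the integrand has the antiderivative $-e^{-T}\sum_{j<k}T^j/j!$. Under $\mu=0$, we thus have $\mathbb E[\psi(\mathbf Y,Y_0)]=\alpha$ exactly.

It remains to turn $\psi$ into a test. Fix a small $c_0>0$. For $y_2\le c_0$, let

$$
M(y_2)=\frac1{y_2\log(1/y_2)},\qquad \tilde y_1=y_2\,g_{M(y_2)}(y_1/y_2),
$$

where $g_M$ is given by Lemma 2. Set $\varphi=\psi(\tilde y_1,y_2,\ldots,y_k,y_0)$ if $y_2\le c_0$, and $\varphi=\alpha$ otherwise.

Since $|\tilde y_1|\le1/\log(1/y_2)$, we have $|\varphi-h(y_0)|\le C/\log(1/y_2)$ whenever $y_2\le c_0$. For $c_0$ small enough, $\varphi$ therefore takes values in $[0,1]$ and switches to $h$.

On the event $Y_2\le c_0$, the function $\psi$ is affine in $Y_1$ with a bounded coefficient. The ratio $Y_1/Y_2$ has density $au^{-a-1}$ on $(1,\infty)$, and it is independent of $(Y_2,\ldots,Y_k,Y_0)$. By Lemma 2,

$$
\big|\mathbb E\big[(\varphi-\psi)\mathbf 1[Y_2\le c_0]\big]\big|\le C\,\mathbb E\big[Y_2\,|I_{M(Y_2)}(a)|\,\mathbf 1[Y_2\le c_0]\big]\le C\,\mathbb E\big[Y_2^{\rho(a)-\epsilon}\big].
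$$

The last moment is finite and of order $\eta^{\rho(a)-\epsilon}$, since $\rho(a)-\epsilon<2a$.

For the event $Y_2>c_0$, note that the points $\eta\Gamma_j^{-\xi}$, $j\ge1$, form a Poisson process with intensity $a\eta^ay^{-a-1}$. At least two of them exceed $c_0$ on this event. Also $|\alpha-\psi|$ is at most $C$ times the product of $1+y$ over all points $y>c_0$. Hence

$$
\mathbb E\big[|\varphi-\psi|\,\mathbf 1[Y_2>c_0]\big]\le C\sum_{m\ge2}\frac1{m!}\Big(\int_{c_0}^\infty(1+y)\,a\eta^ay^{-a-1}dy\Big)^m=O(\eta^{2a}).
$$

Since $\rho(a)\le2a$, the test attains $\rho$. ∎
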